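# Kurtosis Maximization With a Sign Prior: A Convex Program for One Source of the Desired Sign, NP-Hardness for Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a real linear mixture of any number of independent sources and Gaussian noise, we seek the filter whose output has the largest kurtosis of a prescribed sign, if some output has that sign. The complexity of this problem is shown to be governed by the number $p$ of sources of the prescribed sign, however many other sources there are. For $p=1$, a convex program gives the optimal filter. For $p=2$, it is NP-hard even to decide whether some output has the prescribed sign. For fixed $p$ and bounded kurtoses, an additive accuracy $\delta$ is reached in time $\delta^{-(p-1)/2}$ times a polynomial in the input length and $\log(1/\delta)$. Under the exponential time hypothesis, the exponent must grow linearly with $p$. With $m$ sensors, bounded eighth moments, and fixed $p$ and $\delta$, $O(m^2\log m)$ samples suffice. Partial extensions cover other even orders and several outputs.**

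***Index Terms*—Blind source extraction, computational complexity, contrast functions, convex optimization, kurtosis, underdetermined mixtures.**

## I. Introduction

Blind source extraction seeks a signal of interest in the output of $m$ sensors, modeled as

$$\mathbf x=\mathbf H\mathbf s,\qquad \mathbf H\in\mathbb R^{m\times n},\tag{1}$$

where the $n$ sources are independent, with zero mean and unit variance. The classical method extremizes the kurtosis of a linear combination of the sensors. For noiseless mixtures of full column rank, it is well understood [1]–[3]. Many recordings, however, contain noise and more sources than sensors. Kurtosis maximization then becomes a general rank-one tensor approximation problem. Such problems are NP-hard [4], even when all the kurtoses have the same sign [5].

Zarzoso, Phlypo, and Comon [6] proposed to exploit prior knowledge of the kurtosis signs. They singled out the case where the source of interest is the only one of its sign, which arises in electrocardiography. Their analysis identifies the global maxima of a sign-weighted contrast for noiseless mixtures with $n\le m$. The maximization itself is left to local iterations, as it is in [7]. This leaves open what the prior is worth computationally, and whether it still helps when the mixture cannot be separated.

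Existing guarantees do not answer these questions. Semidefinite relaxations of rank-one approximation are often tight in experiments [8], [9], but not in general. The approximation scheme of [10, App. B] applies to sums of a few squares of quadratic forms, which here corresponds to few non-Gaussian sources in total. Provable methods for underdetermined mixtures [11], [12] recover the whole mixing matrix, under conditions on the conditioning or the spread of its columns.

This paper classifies the problem by the number $p$ of sources having the desired sign. The other sources are arbitrary in number and position. The case highlighted in [6], $p=1$, reduces to a convex program whenever some output has the desired sign (Proposition 2). The case $p=2$ is already NP-hard (Proposition 4). Every fixed $p$ admits an additive approximation scheme (Proposition 3), whose exponent is optimal up to a constant factor under the exponential time hypothesis (ETH). Section IV gives guarantees on the extracted signal and on the sample size.

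## II. Contrast for a Prescribed Kurtosis Sign

We assume only that $\mathbf x$ has a nonsingular covariance and that the sources have finite fourth moments. Gaussian noise of any covariance is included in (1) as sources of zero kurtosis. Whitening yields

$$\mathbf z=\sum_{j=1}^n\mathbf h_js_j,\qquad \sum_{j=1}^n\mathbf h_j\mathbf h_j^T=\mathbf I .$$

Let $\varepsilon=\pm1$ be the desired sign, and let $\kappa_j$ be $\varepsilon$ times the kurtosis of $s_j$. Order the sources so that $\kappa_j>0$ for $j\le p$ and $\kappa_j\le0$ for $j>p$. Define

$$\mu(\mathbf u)=\sum_{j=1}^n\kappa_j(\mathbf h_j^T\mathbf u)^4,\qquad \mu^*=\max_{\|\mathbf u\|\le1}\mu(\mathbf u).\tag{2}$$

For a unit vector $\mathbf u$, $\mu(\mathbf u)$ is $\varepsilon$ times the kurtosis of $\mathbf u^T\mathbf z$, that is, one term of the contrast of [6]. We have $\mu^*>0$ exactly when some output has the desired sign, and the maximum is then attained on the unit sphere.

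Let $c_{abcd}$ be $\varepsilon$ times the fourth-order cumulants of $\mathbf z$. On symmetric matrices, with the Frobenius inner product, they define the quadricovariance form

$$C(\mathbf X)=\sum_{a,b,c,d}c_{abcd}X_{ab}X_{cd}=\sum_{j=1}^n\kappa_j(\mathbf h_j^T\mathbf X\mathbf h_j)^2 .$$

This form is nonpositive on a subspace of codimension at most $p$, so it has *at most $p$ positive eigenvalues*. Let $\lambda$ be the largest of them, or zero if there is none. Since $\sum_j(\mathbf h_j^T\mathbf X\mathbf h_j)^2\le\|\mathbf X\|_F^2$, we have $\lambda\le\max_j|\kappa_j|$. Finally, put

$$\mathcal S=\{\mathbf X\succeq\mathbf 0:\ \operatorname{tr}\mathbf X\le1\}.$$

All proofs are given in the Appendix.

*Proposition 1:* For every $p$, $\max_{\mathcal S}C=\mu^*$. If $\mu^*>0$, every maximizer has the form $\mathbf u\mathbf u^T$ with $\|\mathbf u\|=1$. From $\mathbf X\in\mathcal S$ and $0\le t<C(\mathbf X)$, a unit vector with $\mu(\mathbf u)>t$ can be computed in polynomial time.

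*Remark:* This lifting and the Gaussian moment identity behind it are known tools in quartic optimization [13], [14], and no novelty is claimed for them. In general, they exchange one hard problem for another. Their use here is that the sign prior becomes a bound on the inertia of $C$, whose eigenspaces can be computed without knowing $\mathbf H$.

*Proposition 2:* Let $p=1$ and $\mu^*>0$.

(a) On the unit sphere, $\mu$ has exactly two stationary points of positive value, namely its global maximizers $\pm\mathbf u^*$.

(b) Use the eigendecomposition of $C$ to write $C(\mathbf X)=\ell(\mathbf X)^2-\|\mathcal B\mathbf X\|^2$, with $\ell$ and $\mathcal B$ linear. For one of the two signs, the convex program

$$\text{maximize } t\quad\text{subject to}\quad \sqrt{t^2+\|\mathcal B\mathbf X\|^2}\le\pm\ell(\mathbf X),\quad \mathbf X\in\mathcal S\tag{3}$$

has value $\sqrt{\mu^*}$ and unique optimal matrix $\mathbf u^*\mathbf u^{*T}$. For the other sign, its value is smaller.

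*Remark:* Part (a) certifies local searches such as [7]: a stationary point with the desired sign is globally optimal. These searches can still be trapped at the wrong sign. On the unit circle, $3u_1^4-(u_1+u_2)^4-(u_1-u_2)^4$ has maximum $1$ and a strict local maximum of value $-2$ at $(0,1)$. Program (3) needs no initialization, and its size does not depend on $n$.

## III. Contrast Optimization

In this section, the input consists of the cumulants, given as rational numbers, and $0<\delta<1$. Neither $\mathbf H$ nor $n$ is known.

*Proposition 3:* For $p\ge1$, a vector with $\|\mathbf u\|\le1$ and $\mu(\mathbf u)\ge\mu^*-\delta\lambda$ can be computed deterministically in time

$$p\left\lceil\sqrt{2p/\delta}\,\right\rceil^{p-1}\cdot\operatorname{poly}\big(\text{input length},\ \log(1/\delta)\big).$$

In particular, for $p=1$ the time is polynomial in the number of digits of accuracy.

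*Remark:* Enumeration over a few nonconvex directions is an established idea in quadratic programming [15], and it is also used in [10]. Here only the positive eigenvalues of $C$ are counted, and $C$ may have full rank. The proof uses no other property of the mixture. It thus applies to every symmetric fourth-order tensor whose square unfolding has at most $p$ positive eigenvalues.

The jump between $p=1$ and $p=2$ is inherent in the problem.

*Proposition 4:* The following statements hold already for mixtures of binary sources of kurtosis $\pm2$ in Gaussian noise.

(a) For $p=2$, it is NP-hard to decide whether $\mu^*>0$.

(b) Under ETH [16], there is an absolute constant $c>0$ with the following property. For each fixed $p\ge2$, no algorithm approximates $\mu^*$ within $\delta$, for all mixtures with at most $p$ sources of the desired sign, in time $\delta^{-cp}\operatorname{poly}(\text{input length})$.

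(c) For every odd $m\ge5$, there is a mixture with $p=2$ for which $\mu$ has at least $2^{(m-3)/2}$ pairwise noncollinear local maxima of positive value on the unit sphere.

*Remark:* In the instances used for (a), a positive $\mu^*$ is exponentially small. This is consistent with Proposition 3, which solves the problem when the margin is inverse polynomial. The closest earlier result is the NP-hardness of quadratic programming with one negative eigenvalue [17]. That reduction has a polytope of constraints at its disposal, whereas the feasible set in (2) is a ball. Our proof instead uses the interferers to simulate an expanding map, so that a single real parameter encodes a whole truth assignment.

As in [6], other orders and several outputs can be considered. For even $r\ge4$, let $\kappa_j$ be $\varepsilon$ times the $r$th-order cumulant of $s_j$, assumed finite. Define $p$, $\mu$, and $\mu^*$ as before, with exponent $r$ in (2).

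*Proposition 5:* Fix an even order $r\ge4$.

(a) Let $p=1$ and $\mu^*>0$. Consider the semidefinite program that maximizes $\mathcal L(\mu)$ over linear functionals $\mathcal L$ on forms of degree $r$ that are nonnegative on squares and satisfy $\mathcal L(\|\mathbf u\|^r)=1$. Its value is $\mu^*$, and every solution is the evaluation at a maximizer of $\mu$.

(b) Let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_k]$. The contrast $\Psi(\mathbf U)=\sum_{i=1}^k\mu(\mathbf u_i)$ can be maximized over $\mathbf U^T\mathbf U\preceq\mathbf I$, within $\delta\max_j|\kappa_j|$, by solving a number of convex programs that depends only on $k,p,r,\delta$.

*Remark:* The program in (a) is the relaxation studied in [8], [9]. Its exactness rests on a Jensen inequality for such functionals, an idea due to [18], [19]. The constraint in (b) contains all orthonormal frames. Conversely, adding independent Gaussian noise of covariance $\mathbf I-\mathbf U^T\mathbf U$ to $\mathbf U^T\mathbf z$ gives white outputs with the same value of $\Psi$.

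## IV. Extraction Performance

We return to order four. The minimum mean square error (Wiener) filter for $s_1$ is $\mathbf h_1$. Let $\rho=\|\mathbf h_1\|^2>0$. The ratio of interference cumulant to signal cumulant at its output is

$$\beta=\frac{1}{\kappa_1\rho^4}\sum_{j\ge2}|\kappa_j|(\mathbf h_j^T\mathbf h_1)^4 .$$

*Proposition 6:* If $p=1$ and $\beta<1$, then $\mu^*>0$, and the angle $\vartheta$ between the solution $\mathbf u^*$ of (3) and the Wiener filter satisfies $\cos^4\vartheta\ge1-\beta$.

*Remark:* Related bounds are known for suitable local maxima of the kurtosis [20]. The gain is that this filter can be found in polynomial time. The condition does not involve the angles among the interferers. For equal norms $\|\mathbf h_j\|$ and equal $|\kappa_j|$, $\beta$ is the sum of the fourth powers of the cosines between $\mathbf h_1$ and the other columns. When these cosines are of order $m^{-1/2}$, a number of interferers proportional to $m^2$ is allowed.

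*Proposition 7:* Let $p\ge1$ be fixed and known, let $\mathrm E s_j^8\le L$ for all $j$, and let $0<\delta<\min(1,\mu^*)$. There is an absolute constant $\Gamma$ such that

$$N\ge\Gamma L^7\delta^{-6}m^2\log(2m)$$

independent samples of $\mathbf x$ suffice to compute, in time polynomial in $N$, a filter whose output $y$ satisfies $\varepsilon\operatorname{kurt}(y)\ge\mu^*-\delta$ with probability at least $0.9$. The covariance of $\mathbf x$ need not be known.

*Remark:* The bound does not depend on $n$ or on $\mathbf H$. The powers of $L$ and $\delta$ have not been optimized.

## V. Conclusions

Knowledge of the kurtosis signs has a precise computational value. If one source is alone in its sign and some output shows that sign, the globally optimal kurtosis filter is given by a convex program, whatever the number and geometry of the interferers. A second source of the same sign makes the exact problem NP-hard. Additive approximation remains polynomial for every fixed number of such sources, with an exponent of optimal order under ETH. For several outputs, only a weaker approximation scheme has been obtained. Whether its cost can be made polynomial in $1/\delta$ remains open.

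## Appendix

We use the standard fact that an efficiently computable concave function can be maximized over $\mathcal S$ within $\eta$ in time polynomial in the input length and $\log(1/\eta)$ [21]. Square roots and eigendecompositions are needed only to polynomially many digits.

*Proof of Proposition 1:* Since $C(\mathbf u\mathbf u^T)=\mu(\mathbf u)$, we have $\max_{\mathcal S}C\ge\mu^*$. Conversely, write $\mathbf X\in\mathcal S$ as $\sum_{i=1}^m\mathbf v_i\mathbf v_i^T$. Put $\mathbf g=\sum_i\xi_i\mathbf v_i$, where the $\xi_i$ are independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Up to order four, $\mathbf g$ has the moments of a centered Gaussian vector of covariance $\mathbf X$. Hence

$$\mathrm E\mu(\mathbf g)=3C(\mathbf X),\qquad \mathrm E\|\mathbf g\|^4=(\operatorname{tr}\mathbf X)^2+2\|\mathbf X\|_F^2\le3.\tag{4}$$

From $\mu(\mathbf g)\le\mu^*\|\mathbf g\|^4$ and $\mu^*\ge0$, we get $C(\mathbf X)\le\mu^*$. If $C(\mathbf X)=\mu^*>0$, the inequality in (4) is an equality, so $\mathbf X$ has trace one and rank one.

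If $0\le t<C(\mathbf X)$, then $\mathrm E[\mu(\mathbf g)-t\|\mathbf g\|^4]>0$. Fix the $\xi_i$ one at a time so that the conditional expectation stays positive. Each such expectation is that of an explicit quartic polynomial in independent variables, and takes polynomial time to compute. The final vector satisfies $\mu(\mathbf g)>t\|\mathbf g\|^4$, so it is nonzero and can be normalized. ∎

*Proof of Proposition 2:* (a) Write $\mu=a^4-q$, with $a$ linear and $q$ a sum of fourth powers of linear forms. Let $\mathbf u$ be stationary on the sphere, with $t=\mu(\mathbf u)>0$. Then $a(\mathbf u)\ne0$, and by Euler's identity the form

$$f(\mathbf w)=t\|\mathbf w\|^4+q(\mathbf w)-a(\mathbf w)^4$$

vanishes at $\mathbf u$ together with its gradient. On the hyperplane $a(\mathbf w)=a(\mathbf u)$, $f$ is strictly convex, hence positive except at $\mathbf u$. It is also positive at every nonzero $\mathbf w$ with $a(\mathbf w)=0$. By homogeneity, $\mu(\mathbf w)<t\|\mathbf w\|^4$ whenever $\mathbf w$ is not a multiple of $\mathbf u$.

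(b) For $\mathbf X\in\mathcal S$, the pair $(t,\mathbf X)$ is feasible for one of the signs if and only if $t^2\le C(\mathbf X)$. By Proposition 1 and (a), $C$ attains its maximum $\mu^*$ only at $\mathbf u^*\mathbf u^{*T}$. There $\ell\neq0$, so exactly one sign attains $\sqrt{\mu^*}$. Both feasible sets are compact, so the other value is smaller. ∎

*Proof of Proposition 3:* First consider any quadratic form $Q(\mathbf X)=\ell(\mathbf X)^2-\|\mathcal B\mathbf X\|^2$. Let $\Lambda\ge1$ bound $|\ell|$ on $\mathcal S$, so that $\max_{\mathcal S}Q\in[0,\Lambda^2]$. Given $t\ge0$ and $\eta\le1$, maximize within $\eta$ the two concave functions

$$\pm\ell(\mathbf X)-\sqrt{\|\mathcal B\mathbf X\|^2+t}.$$

Accept $t$ if a value at least $-\eta$ is found. Every $t\le\max_{\mathcal S}Q$ is accepted, and acceptance provides a matrix with $Q(\mathbf X)\ge t-3\Lambda\eta$. Bisection on $t$ therefore maximizes $Q$ in time polynomial in the number of digits required.

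If $\lambda=0$, return $\mathbf u=\mathbf 0$. Otherwise $\log(1/\lambda)$ is polynomially bounded, since $\lambda$ is a nonzero eigenvalue of a rational matrix. Split the spectrum of $C$ to write

$$C(\mathbf X)=\|\mathcal A\mathbf X\|^2-\|\mathcal B\mathbf X\|^2,$$

where $\mathcal A\mathbf X\in\mathbb R^p$ and $\|\mathcal A\mathbf X\|^2\le\lambda$ on $\mathcal S$. Take all vectors with one coordinate equal to $1$ and the others at the midpoints of $\lceil\sqrt{2p/\delta}\rceil$ equal subintervals of $[-1,1]$, and normalize them. Every line through the origin makes an angle of squared sine at most $\delta/2$ with one of the resulting vectors $\boldsymbol\theta$. The forms

$$Q_{\boldsymbol\theta}(\mathbf X)=(\boldsymbol\theta^T\mathcal A\mathbf X)^2-\|\mathcal B\mathbf X\|^2$$

thus satisfy $C-\delta\lambda/2\le\max_{\boldsymbol\theta}Q_{\boldsymbol\theta}\le C$ on $\mathcal S$. Maximizing each within $\delta\lambda/4$ gives a matrix with $C(\mathbf X)\ge\mu^*-3\delta\lambda/4$. Apply Proposition 1 with $t=C(\mathbf X)-\delta\lambda/4$, or return $\mathbf 0$ if this number is negative. ∎

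*Proof of Proposition 4:* In this proof, $x,y,t,z$ denote scalar variables or linear forms. For quartic forms, write $f\sqsubseteq g$ if $g-f$ is a finite sum of fourth powers of real linear forms. This relation is transitive, and is preserved by sums, positive multiples, and linear substitutions. The aim is to build hard forms $T$ such that $T\sqsubseteq$ a sum of $p$ fourth powers.

We use a classical fact (see [22]): for every quartic form $f$,

$$f(\mathbf u)\sqsubseteq\Gamma\|\mathbf u\|^4\quad\text{for all sufficiently large }\Gamma.\tag{5}$$

Indeed, fourth powers span all quartic forms, and $\|\mathbf u\|^4=\frac13\mathrm E(\mathbf g^T\mathbf u)^4$ for a standard Gaussian $\mathbf g$. A nonzero linear functional that is nonnegative on fourth powers is therefore positive at $\|\mathbf u\|^4$. So this form is interior to the convex cone they generate, which gives (5). In particular, $0\sqsubseteq\|\mathbf u\|^4$.

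*Step 1: A nonnegative form that vanishes on a curve.* For $\zeta,Z\in\mathbb C$, regarded as four real variables, let

$$F(\zeta,Z)=|Z\bar\zeta-\zeta^2|^2+\tfrac14\big(|Z|^2-|\zeta|^2\big)^2 .$$

For $\zeta\ne0$, it vanishes exactly when $Z=\zeta^2/\bar\zeta$. With $W=(|Z|^2+|\zeta|^2)^2$, expansion gives

$$F=\tfrac14W+|\zeta|^4-2\operatorname{Re}(Z\bar\zeta^3).$$

By (5), $2\operatorname{Re}(Z\bar\zeta^3)\sqsubseteq\Gamma_0W$ for some $\Gamma_0\ge1$. Substitute $s\zeta$ for $\zeta$ and $s^{-3}Z$ for $Z$, where $s^4=8\Gamma_0$. The left side is unchanged, so

$$2\operatorname{Re}(Z\bar\zeta^3)\sqsubseteq\tfrac18\big(s^{-8}|Z|^4+2|Z|^2|\zeta|^2+s^8|\zeta|^4\big)\sqsubseteq\tfrac18\big(W+s^8|\zeta|^4\big).$$

Consequently,

$$W\sqsubseteq 8F+s^8|\zeta|^4.\tag{6}$$

*Step 2: Gates.* Fix a variable $x$, shared by all gates. A gate takes a linear form $y$ as input and introduces a new complex variable $Z$. It sets $\zeta=x+\mathrm it$ and outputs a linear form $y'$, according to one of three types:

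| Type | $t$ | $y'$ | $y'$ when $x=1$, $F=0$ |
|---|---|---|---|
| A | $y$ | $-15(x+\operatorname{Re}Z)$ | $\phi(y)$ |
| B | $2y$ | $\frac5{16}(x-\operatorname{Re}Z)$ | $\psi(y)$ |
| B′ | $x+y$ | $\frac5{16}(x-\operatorname{Re}Z)$ | $\psi\big(\frac{1+y}2\big)$ |

The last column follows from $\operatorname{Re}Z=(1-3t^2)/(1+t^2)$, with

$$\phi(y)=30\,\frac{y^2-1}{y^2+1},\qquad\psi(y)=\frac{5y^2}{1+4y^2}.$$

Put $P(y)=(x^2+y^2)^2$. By (5), there is an absolute integer $\Gamma\geq1$ such that $P(y')\sqsubseteq\Gamma W$ and $|\zeta|^4\sqsubseteq\Gamma P(y)$ for all three types. By (6), for every sufficiently large absolute integer $B$,

$$P(y')\sqsubseteq8\Gamma F+B\,P(y).$$

If $y$ is obtained from a variable $y_0$ through successive gates with forms $F_1,\dots,F_d$, iteration gives

$$P(y)\sqsubseteq G_y+B^dP(y_0),\qquad G_y=8\Gamma\sum_{i=1}^dB^{d-i}F_i\ge0.\tag{7}$$

Call a point *exact* if $x=1$ and all the gate forms vanish there.

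*Step 3: Many bits in one variable.* For $|y'|\le2$, the equation $\phi(y)=y'$ has the two solutions

$$y=\pm\sqrt{(30+y')/(30-y')},$$

which lie within $0.1$ of $\pm1$. Consider a chain of forms $y_0,y_1,\dots$, where the root $y_0$ is a free variable and each form feeds the next through a gate of type A. Solving backward along the chain, we see that every prescribed sequence of signs is approximated within $0.1$ at some exact point.

Next, $\psi$ fixes $0$ and $1$, and $\psi'(y)=10y/(1+4y^2)^2$ has modulus at most $1/2$ within $0.05$ of either point. Attach to each $y_i$ one gate of type B′ followed by $l-1$ gates of type B, and call the final output $b_i$. Then every prescribed binary sequence is approximated by $(b_i)$ within $2^{-l}/20$ at some exact point. At that point $|Z|=|\zeta|\le3$ in every gate.

*Step 4: The reduction.* An instance of 1-in-3-SAT has $v\ge2$ Boolean variables and $J\le8v^3$ clauses, each requiring exactly one of three literals to be true. The problem is NP-complete [23]. The standard reduction from 3-SAT adds a bounded number of variables per clause. Hence, by sparsification [16], ETH excludes time $2^{c_0v}v^{O(1)}$ for some $c_0>0$.

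Given $k\le v$, distribute the $v$ variables over $k$ chains of at most $\lceil v/k\rceil$ forms each. Put $\tau=1/256$, and take the least $l$ with $(J+v)4^{-l}\le\tau/2$. Each $b_i$ is at most $D=\lceil v/k\rceil+l$ gates from its root. Represent a literal by $b_i$ or $x-b_i$, and let $e_\nu$ be the sum of the three literals of clause $\nu$, minus $x$. Define

$$S=\sum_{\nu=1}^Je_\nu^4+\sum_{i=1}^vb_i^2(b_i-x)^2-\tau x^4 .$$

By (5), we may assume that $\tau x^4-b^2(b-x)^2\sqsubseteq B\,P(b)$. Then $-S\sqsubseteq B\sum_iP(b_i)$, and (7) gives

$$T:=-S-B\sum_{i=1}^vG_{b_i}\ \sqsubseteq\ M\sum_{\text{roots }y_0}P(y_0),\qquad M=vB^{D+1}.\tag{8}$$

Since

$$P(y)=\tfrac89\sum_{j=0}^2\big(x\cos\tfrac{j\pi}3+y\sin\tfrac{j\pi}3\big)^4,$$

the right side of (8) is a sum of $3k$ fourth powers.

Suppose the instance is unsatisfiable. We claim that $S\ge0$, and hence $T\le0$, everywhere. This is clear for $x=0$, so let $x=1$ by homogeneity. If some $b_i$ is at distance at least $1/4$ from $\{0,1\}$, then $b_i^2(b_i-1)^2\ge9/256$. Otherwise, rounding the $b_i$ violates some clause $\nu$, and $|e_\nu|\ge1/4$. In both cases $S\ge0$.

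Suppose the instance is satisfiable. At the exact point given by Step 3 for a satisfying assignment, each of the $J+v$ nonnegative terms of $S$ is at most $4^{-l}$. Thus $T\ge\tau/2$ at a point whose coordinates are bounded by $3$.

*Step 5: From three fourth powers to two.* Let $k=1$. With a new variable $z$, define

$$F_*=3(2xz-t^2)^2+6t^2z^2+2z^4\ge0 .$$

Expansion verifies the identity

$$F_*+2x^4+6x^2t^2-2t^4=\tfrac12(x+t-z)^4+\tfrac12(x-t-z)^4+(x+z)^4 .$$

For $0<\sigma\le1$, put $\alpha=2+\sigma^4$ and $\omega^2=(1+\sigma^2/3)/\alpha$. The identity gives

$$\begin{aligned}(\sigma^2x^2+t^2)^2&\sqsubseteq F_*+\alpha x^4+6\alpha\omega^2x^2t^2-t^4\\&\sqsubseteq F_*+\tfrac\alpha2\big[(x+\omega t)^4+(x-\omega t)^4\big].\end{aligned}$$

Substitute $t=\sigma y_0$, so that the left side becomes $\sigma^4P(y_0)$. By (8),

$$T':=T-M\sigma^{-4}F_*\ \sqsubseteq\ \text{a sum of two fourth powers},\tag{9}$$

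and $T'\le T$ pointwise. If $x=1$, $|y_0|\le1.1$, and $z=t^2/2$, then

$$F_*=\tfrac32t^6+\tfrac18t^8\le3\sigma^6,\qquad\text{so}\qquad T'\ge T-3M\sigma^2 .$$

Take $\sigma=1/(64M)$. Then $T'\le0$ everywhere for unsatisfiable instances. For satisfiable ones, $T'\ge\tau/4$ at a point whose coordinates are bounded by $3$.

*Step 6: Realization as a mixture.* Let $f$ be $T$ or $T'$. It has $m=O(v\log v)$ variables and rational coefficients computable in polynomial time. By (8) or (9), $f=\sum_j\pm(\mathbf a_j^T\mathbf u)^4$, with $3k$ or two plus signs, respectively. By Carathéodory's theorem, at most $m^4$ minus signs are needed.

The coefficients of $f$ and the norms of the vectors carrying a plus sign are at most $2^{O(D)}v^{O(1)}$. The same bound follows for the other vectors from $\mathrm Ef(\mathbf g)=3\sum_j\pm\|\mathbf a_j\|^4$, with $\mathbf g$ standard Gaussian. We can therefore compute an integer $R=2^{O(D)}v^{O(1)}$ with $\sum_j\|\mathbf a_j\|^2\le R$.

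Take $\mathbf h_j=\mathbf a_j/\sqrt R$, binary sources with $\kappa_j=\pm2$, and Gaussian noise of covariance $\mathbf I-\sum_j\mathbf h_j\mathbf h_j^T$. Such sources exist because a binary variable with probabilities $q,1-q$ has kurtosis $1/(q(1-q))-6$. The mixture is white and has $\mu=2f/R^2$. Thus $\mu^*=0$ for unsatisfiable instances, whereas

$$\mu^*\ge2^{-c_1v/k}v^{-c_1}\tag{10}$$

for satisfiable ones, with $c_1$ absolute. The choice $f=T'$ proves (a).

For (b), use $T'$ if $p=2$, and $T$ with $k=\lfloor p/3\rfloor$ otherwise. In both cases $k\ge p/5$. Take $\delta$ to be one third of the bound (10). The supposed algorithm would decide the instance in time $2^{5cc_1v}v^{O(1)}$, which contradicts ETH for $c=c_0/(5c_1)$.

*Step 7: Local maxima.* Take a single chain $y_0,\dots,y_K$ of gates of type A. By (5), choose $0<\eta\le1/225$ with $\eta x^2(x^2-y^2)\sqsubseteq P(y)$. By (7),

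$$T:=\eta x^2(x^2-y_K^2)-G_{y_K}\sqsubseteq B^KP(y_0).$$

Form $T'$ as in (9), with $M=B^K$ and $3M\sigma^2<\eta$. It has $m=2K+3$ variables, and a positive multiple of it is realized as in Step 6.

Where $T'>0$, we have $x\ne0$, and we normalize to $x=1$. Then $|y_K|<1$ and every gate has $F<\eta$. Since $|\zeta|\ge1$, it follows that $|Z-\zeta^2/\bar\zeta|\le\sqrt\eta$, whence $|y_{i+1}-\phi(y_i)|\le1$. Backward induction gives $|\phi(y_i)|\le3$, and so $0<|y_i|\le2$, for all $i<K$.

The signs of $xy_0,\dots,xy_{K-1}$ are thus constant on each connected component of $\{T'>0\}$, and are equal at collinear points. All $2^K$ patterns occur: take the exact points with $y_K=0$, and choose $z$ as in Step 5. On the sphere, $T'$ vanishes on the boundary of each component, so each component contains a local maximum. This proves (c). ∎

*Proof of Proposition 5:* (a) Write $\mu=a^r-\sum_jb_j^r$, with $a,b_j$ linear. Evaluation at a maximizer is feasible. Let $\mathcal L$ be any feasible functional with $\mathcal L(\mu)\ge\mu^*$. Then $\mathcal L(a^r)=\alpha^r$ for some $\alpha>0$. Put $\mathbf w=\alpha^{1-r}\mathcal L(a^{r-1}\mathbf u)$, so that $a(\mathbf w)=\alpha$.

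For a linear form $b$, set $t=b(\mathbf w)/\alpha$. The binary form

$$b^r-rt^{r-1}a^{r-1}b+(r-1)t^ra^r$$

is nonnegative by convexity of the $r$th power, hence a sum of squares. Applying $\mathcal L$ gives $\mathcal L(b^r)\ge b(\mathbf w)^r$. Therefore $\mu(\mathbf w)\ge\mathcal L(\mu)\ge\mu^*$.

Rotate the coordinates so that $\mathbf w$ lies on the first axis. The form $\|\mathbf u\|^r-u_1^r$ is a positive combination of the squares of all monomials of degree $r/2$ other than $u_1^{r/2}$. Hence $\|\mathbf w\|^r\le\mathcal L(u_1^r)\le1$. Since $\mu(\mathbf w)\le\mu^*\|\mathbf w\|^r$, equality holds throughout, and $\mathcal L$ vanishes on those squares. By the Cauchy–Schwarz inequality, it vanishes on every monomial except $u_1^r$. So $\mathcal L$ is the evaluation at the maximizer $\mathbf w$.

(b) Let $d=r/2$. The $m^d\times m^d$ unfolding $\mathbf M$ of the signed cumulant tensor has at most $p$ positive eigenvalues $\lambda_i$, each at most $\max_j|\kappa_j|$. If there are none, $\mathbf U=\mathbf 0$ is optimal. Otherwise rescale so that the largest equals one. Reshape the corresponding unit eigenvectors into $m\times m^{d-1}$ matrices $\mathbf E_i$, and put

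$$\mathbf A=\binom r2\sum_i\lambda_i\mathbf E_i\mathbf E_i^T,\qquad\operatorname{tr}\mathbf A\le r^2p .$$

For $\|\mathbf u\|\le1$ and $\mathbf q=\mathbf v\otimes\mathbf u^{\otimes(d-1)}$,

$$\mathbf v^T\nabla^2\mu(\mathbf u)\mathbf v=r(r-1)\,\mathbf q^T\mathbf M\mathbf q\le2\,\mathbf v^T\mathbf A\mathbf v .$$

So, for any vectors $\mathbf w_1,\dots,\mathbf w_k$, the function

$$\Psi(\mathbf U)-\sum_{i=1}^k(\mathbf u_i-\mathbf w_i)^T\mathbf A(\mathbf u_i-\mathbf w_i)\tag{11}$$

is a concave minorant of $\Psi$ on the convex set $\mathbf U^T\mathbf U\preceq\mathbf I$.

The eigenvectors of $\mathbf A$ with eigenvalues above $\delta/(4k)$ span a space of dimension at most $4kr^2p/\delta$. Let each $\mathbf w_i$ range over a net of its unit ball, of radius $(\delta/(4kr^2p))^{1/2}$. For one choice, the sum in (11) is at most $\delta/2$ at a maximizer of $\Psi$. It remains to maximize each function (11) within $\delta/2$ and keep the best result. ∎

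*Proof of Proposition 6:* We have $\mu(\mathbf h_1/\sqrt\rho)=\kappa_1\rho^2(1-\beta)>0$. Hence

$$\kappa_1\rho^2(1-\beta)\le\mu(\mathbf u^*)\le\kappa_1(\mathbf h_1^T\mathbf u^*)^4=\kappa_1\rho^2\cos^4\vartheta.\qquad∎$$

*Proof of Proposition 7:* Note that $L\ge1$. Let $\gamma=\delta/(\Gamma_1L)$, with $\Gamma_1$ a large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $\Gamma_1$.

Whiten the data with the sample covariance of the first half of the samples. In exactly white coordinates, this matrix has mean square Frobenius error $O(Lm^2/N)$. So, with probability at least $0.95$, the resulting vector $\mathbf z$ has a covariance $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma-\mathbf I\|_F\le\gamma$. Condition on this event, and define $\mu$ and $C$ from this $\mathbf z$. The form $C$ still has at most $p$ positive eigenvalues, and (4) still holds. For unit $\mathbf u$,

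$$\varepsilon\operatorname{kurt}(\mathbf u^T\mathbf z)=\frac{\mu(\mathbf u)}{(\mathbf u^T\boldsymbol\Sigma\mathbf u)^2}=\mu(\mathbf u)+O(L\gamma).\tag{12}$$

In particular, $\mu_0:=\max_{\mathcal S}C\ge\mu^*-O(L\gamma)$.

Let $\mathbf Y=\mathbf z\mathbf z^T-\mathbf I$, and let $\mathbf X$ be symmetric with $\|\mathbf X\|_F=1$. Then

$$\begin{aligned}\mathrm E\langle\mathbf Y,\mathbf X\rangle^2&=\varepsilon C(\mathbf X)+2\operatorname{tr}(\mathbf X\boldsymbol\Sigma\mathbf X\boldsymbol\Sigma)+\langle\boldsymbol\Sigma-\mathbf I,\mathbf X\rangle^2\\&=\varepsilon C(\mathbf X)+2+O(\gamma).\end{aligned}$$

For independent standardized variables with eighth moments at most $L$, [24, Lemma B.26] gives $\mathrm E|\mathbf s^T\mathbf A\mathbf s-\operatorname{tr}\mathbf A|^4=O(L\|\mathbf A\|_F^4)$. Thus $\mathrm E\langle\mathbf Y,\mathbf X\rangle^4=O(L)$.

Replace $\mathbf Y$ by $\mathbf 0$ when $\|\mathbf z\|^2>m/\gamma^2$, an event of probability at most $2\gamma^2$. By the Cauchy–Schwarz inequality, the second moment above changes by $O(L\gamma)$. The operator $\mathbf Y\otimes\mathbf Y$ now has norm at most $4m^2/\gamma^4$, and its mean has norm $O(L)$. By the matrix Bernstein inequality [25], its average over the second half of the samples is within $\gamma$ of its mean in operator norm, except with probability

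$$2m^2\exp\big(-\Omega(N\gamma^6/(Lm^2))\big)\le0.05 .$$

Subtracting twice the identity and multiplying by $\varepsilon$, we obtain an estimate of $C$ with operator-norm error at most $\eta$, where $\eta$ is an absolute multiple of $L\gamma$.

By Weyl's inequality, all but the $p$ largest eigenvalues of this estimate are at most $\eta$. Set to zero those of them that are positive. The resulting form $\tilde C$ has at most $p$ positive eigenvalues, and $\|\tilde C-C\|\le2\eta$. The enumeration in the proof of Proposition 3 applies to any such form. It yields $\mathbf X\in\mathcal S$ with $\tilde C(\mathbf X)\ge\mu_0-3\eta$.

Put $t=\tilde C(\mathbf X)-5\eta$, which is positive for large $\Gamma_1$ because $\mu^*>\delta$. By (4),

$$\mathrm E\big[\tilde C(\mathbf g\mathbf g^T)-t\|\mathbf g\|^4\big]\ge3C(\mathbf X)-3(t+2\eta)\ge3\eta .$$

Fixing the $\xi_i$ as in the proof of Proposition 1 gives a unit vector with $\tilde C(\mathbf u\mathbf u^T)>t$. Hence $\mu(\mathbf u)\ge\mu_0-10\eta$. By (12), $\varepsilon\operatorname{kurt}(\mathbf u^T\mathbf z)\ge\mu^*-O(L\gamma)\ge\mu^*-\delta$. ∎

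## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, 1994.

[2] O. Shalvi and E. Weinstein, "New criteria for blind deconvolution of nonminimum phase systems (channels)," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, 1995.

[4] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[5] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012.

[6] V. Zarzoso, R. Phlypo, and P. Comon, "A contrast for independent component analysis with priors on the source kurtosis signs," *IEEE Signal Process. Lett.*, vol. 15, 2008.

[7] V. Zarzoso and P. Comon, "Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size," *IEEE Trans. Neural Netw.*, vol. 21, 2010.

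[8] B. Jiang, S. Ma, and S. Zhang, "Tensor principal component analysis via convex optimization," *Math. Program.*, vol. 150, 2015.

[9] J. Nie and L. Wang, "Semidefinite relaxations for best rank-1 tensor approximations," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[10] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *Proc. STOC*, 2014; arXiv:1312.6652.

[11] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[12] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[13] Z.-Q. Luo and S. Zhang, "A semidefinite relaxation scheme for multivariate quartic polynomial optimization with quadratic constraints," *SIAM J. Optim.*, vol. 20, 2010.

[14] B. Jiang, Z. Li, and S. Zhang, "On cones of nonnegative quartic forms," *Found. Comput. Math.*, vol. 17, 2017.

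[15] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[17] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

[18] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Math. Program.*, vol. 122, 2010.

[19] J. B. Lasserre, "Convexity in semialgebraic geometry and polynomial optimization," *SIAM J. Optim.*, vol. 19, 2009.

[20] P. Schniter and L. Tong, "Existence and performance of Shalvi–Weinstein estimators," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[22] B. Reznick, "Sums of even powers of real linear forms," *Mem. Amer. Math. Soc.*, vol. 96, no. 463, 1992.

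[23] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.

[24] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. New York: Springer, 2010.

[25] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
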